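# On the Number of Constraints in the Modified Supergradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the modified supergradient method gains when m constraints are replaced by a single one. We consider Polyak-type steps with constant parameters, a known optimal value and exactly solved subproblems, and we count the iterates whose constraint violation is at least η, in the worst case over nonconvex problems. For the Euclidean sharp Lagrangian we find all parameters for which the violation always tends to zero. For these parameters and a single constraint the count has order ln(1/η). For m equality constraints it is multiplied by a factor that, depending on the parameters, is bounded, has exact order $m^{5/3}$, or is exponential in m and lies within a factor O(m) of the size of an optimal spherical code. Inequality constraints and concave augmenting functions are also treated.

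**Key words:** Augmented Lagrangians, Supergradient method, Primal convergence, Spherical codes

## 1. Introduction

A system of constraints $g(x)=0$ is equivalent to the one constraint $\|g(x)\|\le 0$. Gasimov and Rubinov [9] used reformulations of this kind to simplify the theory of augmented Lagrangians. For a single constraint they extended the modified supergradient method of [8] to a class of augmenting functions that includes $|z|^\kappa$, $0<\kappa\le1$. The method can thus be applied either before or after the reformulation. We ask how this choice affects the number of iterations needed to produce an almost feasible point.

The convergence theorems of [8, 9] concern dual values. Burachik, Gasimov, Ismayilova and Kaya [2, Example 1] showed that the primal iterates may fail to approach a solution, and they proved convergence of an auxiliary primal sequence. Further convergence results for Polyak-type steps are given in [4, 5]. Other step rules, with primal convergence and in one case finite termination, were proposed in [3] (see also [6] and references therein). As far as we know, neither the exact range of Polyak-type steps giving primal convergence nor the dependence of its speed on the number m of constraints has been determined.

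We first characterize the sequences of constraint values that the method can generate when its two step parameters are constant. The behaviour then depends on one number c, defined in (2.3). For the sharp Lagrangian, the constraint violation tends to zero in every infinite run if and only if $c<1$. After reformulation, the worst-case number of iterates with violation at least η has order $\ln(1/\eta)$, and we compute it exactly. Without reformulation this number is multiplied by a factor that is

- bounded independently of m if $c<0$;
- of order $m^{5/3}$ for equalities, and $m\ln(2m)$ for inequalities written as $g^+(x)=0$, if $c=0$;
- exponential in m if $0<c<1$.

The last case occurs for the classical Polyak step with any constant ratio $\varepsilon_k/s_k$ in the range $(0,1)$ used in [9]. For $\kappa<1$ we show that the convergence range shrinks to $c\le0$, and we find the order of the count throughout that range. Finally, we show that for the sharp Lagrangian the dependence on m disappears for convex problems with affine equality constraints.

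## 2. Preliminaries

### 2.1. THE PROBLEM AND ITS REFORMULATION

We write $[y,z]$ for the inner product in $\mathbb R^m$, $\|\cdot\|$ for the Euclidean norm and B for the closed unit ball. Let X be a metric space, $f:X\to\mathbb R$ and $g:X\to B$. The bound on g is a normalization, as in [9]. Consider the problem
$$\text{minimize } f(x)\ \text{ subject to } x\in X,\ g(x)=0, \tag{2.1}$$
whose optimal value M is assumed finite.

Inequality constraints are brought to the form (2.1) by taking positive parts. Accordingly, a *problem with m inequalities* means (2.1) with $g(X)\subset B\cap\mathbb R^m_+$. The *reformulation* of (2.1) replaces g by $f_1=\|g\|$. It is a problem with one inequality, and each point has the same constraint violation as before.

Fix $0<\kappa\le1$ and let $\sigma(z)=\|z\|^\kappa$, so that $\sigma(z)\ge\|z\|$ on B. For $\omega=(y,r)\in\mathbb R^m\times\mathbb R_+$ put
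$$l(x,\omega)=f(x)+[y,g(x)]+r\sigma(g(x)),\qquad q(\omega)=\inf_{x\in X}l(x,\omega).$$
Then $q\le M$. The case $\kappa=1$ is the sharp Lagrangian.

### 2.2. THE SUPERGRADIENT METHOD

Fix $\delta>0$ and $\alpha>0$.

ALGORITHM 2.1. *Initialization Step.* Choose $\omega_0=(y_0,r_0)$ with $r_0\ge\|y_0\|$ and set $k=0$.

*Main Step.*

(1) Find a minimizer $x_k$ of $l(\cdot,\omega_k)$ and put $h_k=M-q(\omega_k)$. If $h_k=0$, stop.

(2) Put $z_k=g(x_k)$ and
$$s_k=\frac{\delta h_k}{\sigma(z_k)^2},\qquad y_{k+1}=y_k+s_kz_k,\qquad r_{k+1}=r_k+(1+\alpha)s_k\sigma(z_k). \tag{2.2}$$
Increase k by one and return to (1).

We consider only runs in which the minimizers exist. The vectors $z_k$ produced in step (2) are the *residuals* of the run. They are nonzero, since $g(x_k)=0$ would give $q(\omega_k)=f(x_k)\ge M$. Define
$$c=\frac1\delta-1-\alpha,\qquad \gamma=\delta(2+\alpha)=1+\delta(1-c). \tag{2.3}$$

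The update (2.2) is that of [9, Algorithm 8.1] with $\varepsilon_k=\alpha s_k$. For $\kappa=1$, the step of [9, Theorem 8.4] has $\delta=1/5$ and $\alpha<1$, so $c>3$. The classical Polyak step $h_k/\|(z_k,\|z_k\|)\|^2$ has $\delta=1/2$, so $c=1-\alpha$.

By induction $r_k\ge\|y_k\|$, and therefore
$$f(x_k)\le l(x_k,\omega_k)\le M. \tag{2.4}$$
Thus only the feasibility of $x_k$ is in question.

For $0<\eta<1$, let $N_m(\eta)$ be the supremum, over all problems (2.1) and all runs, of the number of indices k with $\|z_k\|\ge\eta$. Let $N_m^+(\eta)$ be the same supremum over problems with m inequalities. Clearly $N_1^+\le N_m^+\le N_m$, and for every m the worst case after reformulation is $N_1^+$. Throughout, $T=\ln(1/\eta)$.

REMARK 2.1. If $\tilde x$ minimizes $l(\cdot,(y_k,r_k+1))$, then $f(\tilde x)\le M$ and $M\ge q(\omega_k)+\sigma(g(\tilde x))$. Hence $\sigma(g(\tilde x))\le h_k$. In particular, once the algorithm stops, such a point solves (2.1). This is the auxiliary minimization of [2].

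## 3. Sequences of Residuals

For $z\in B\setminus\{0\}$ and $z'\in B$ let
$$\rho(z,z')=\delta\,\frac{[z,z']+(1+\alpha)\sigma(z)\sigma(z')}{\sigma(z)^2}\ \ge 0,$$
and write $\rho_{jk}=\rho(z_j,z_k)$. The update (2.2) gives
$$[y_{i+1}-y_i,z]+(r_{i+1}-r_i)\sigma(z)=h_i\,\rho(z_i,z),\qquad z\in B. \tag{3.1}$$

The first part of the next theorem compares two iterates by the supergradient inequality, as in Radzik's analysis of Newton's method [11]. The second part adapts the usual interpolation by a maximum of affine functions (see, for example, [13]).

THEOREM 3.1. (1) *The residuals of every run satisfy $\rho_{jk}<1$ for all $j<k$.*

(2) *Let $(z_k)_{0\le k<n}$, $1\le n\le\infty$, be a sequence in $B\setminus\{0\}$ such that for every j*
$$\rho_{jj}\ge1,\qquad \mu_j:=\sup_{k>j}\rho_{jk}<1,$$
*where $\sup\emptyset=0$. Let $X=B$, or $X=B\cap\mathbb R^m_+$ if all $z_k\ge0$, and let $g(x)=x$. Then there is a continuous f for which the run from $\omega_0=0$ has exactly these residuals. Each $z_k$ is the unique minimizer of its subproblem, and q attains the value M.*

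*Proof.* (1) By (3.1),
$$q(\omega_j)\le l(x_k,\omega_j)=q(\omega_k)-\sum_{i=j}^{k-1}h_i\rho_{ik}.$$
Hence $h_j\ge h_k+h_j\rho_{jk}>h_j\rho_{jk}$.

(2) Let $\bar\rho_i=\max_{z\in B}\rho(z_i,z)$. Put $h_0=1$ and choose $h_i>0$ successively so that
$$h_i(1+\bar\rho_i)\le3^{j-i}h_j(1-\mu_j)\quad\text{for all } j<i.$$
Then
$$\sum_{j<i<n}h_i(1+\bar\rho_i)\le d_j:=\tfrac12h_j(1-\mu_j). \tag{3.2}$$

Define $\omega_k$ by (2.2), starting from $\omega_0=0$. Since $\bar\rho_i\ge\delta(1+\alpha)/\sigma(z_i)$, we have $\|\omega_{i+1}-\omega_i\|\le2h_i\bar\rho_i$. So if $n=\infty$, the points $\omega_k$ have a limit, which we call $\omega_n$. In either case put $h_n=0$ and
$$\varphi_j(x)=-h_j-[y_j,x]-r_j\sigma(x)\quad(0\le j\le n),\qquad F=\sup_{0\le j\le n}\varphi_j.$$
The $\omega_j$ are bounded, so F is continuous. Also $F(0)=0$.

For $j<k<n$, (3.1) and (3.2) give
$$\varphi_k(z_k)-\varphi_j(z_k)=h_j-h_k-\sum_{j\le i<k}h_i\rho_{ik}\ge d_j.$$
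For $k<j\le n$, the inequality $\rho_{kk}\ge1$ gives
$$\varphi_k(z_k)-\varphi_j(z_k)=h_j-h_k+\sum_{k\le i<j}h_i\rho_{ik}\ge h_j.$$
Consequently, for each $j<n$, the function $F-\varphi_j$ vanishes at $z_j$ and is at least $d_j$ at 0 and at every $z_k$ with $k\ne j$. Let S be the closure of $\{0\}\cup\{z_k:k<n\}$. By continuity, $F-\varphi_j\ge d_j$ on $S\setminus\{z_j\}$.

Put $f(x)=F(x)+\operatorname{dist}(x,S)$. Then $M=0$ and
$$l(x,\omega_j)=(F-\varphi_j)(x)+\operatorname{dist}(x,S)-h_j.$$
For $j<n$ this function has the unique minimizer $z_j$ and minimum $-h_j$. For $j=n$ its minimum is 0. So the algorithm generates the prescribed sequence, and stops at $\omega_n$ if n is finite. □

From now on we write
$$z_k=e^{-t_k}u_k,\quad \|u_k\|=1,\quad t_k\ge0,\qquad v_k=\frac{z_k}{\sigma(z_k)}=e^{-(1-\kappa)t_k}u_k.$$
Thus $\|z_k\|\ge\eta$ means $t_k\le T$. Since $\delta(1+\alpha)=1-\delta c$,
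$$\rho_{jk}=\bigl(1+\delta([v_j,v_k]-c)\bigr)e^{-\kappa(t_k-t_j)},\qquad \rho(z,z)=1+\delta(\|z\|^{2-2\kappa}-c). \tag{3.3}$$

COROLLARY 3.1. *Suppose that $c\le0$, or that $\kappa=1$ and $c\le1$. A finite sequence in $B\setminus\{0\}$ is the sequence of residuals of some run if and only if*
$$1+\delta([v_j,v_k]-c)<e^{\kappa(t_k-t_j)}\quad\text{for all } j<k. \tag{3.4}$$
*The same holds for nonnegative sequences and problems with inequalities. The residuals of infinite runs also satisfy* (3.4).

*Proof.* This follows from Theorem 3.1 and (3.3). □

## 4. Primal Convergence and Problems with a Single Constraint

THEOREM 4.1. *Fix m, and consider either all problems* (2.1) *or all problems with m inequalities. The residuals tend to zero in every infinite run if and only if*
$$\kappa=1\ \text{and}\ c<1,\qquad\text{or}\qquad \kappa<1\ \text{and}\ c\le0. \tag{4.1}$$
*If* (4.1) *holds, f is lower semicontinuous and g is continuous, then every limit point of $(x_k)$ in an infinite run solves* (2.1).

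*Proof.* Assume (4.1). By (3.3), $\rho(z,z)>1$ for all $z\in B\setminus\{0\}$. If a subsequence of residuals converged to $z\neq0$, Theorem 3.1(1) would give $\rho(z,z)\le1$ in the limit. Since B is compact, $z_k\to0$. The assertion on limit points now follows from (2.4).

Assume that (4.1) fails, and let $e_1$ be the first coordinate vector. If $\kappa=c=1$, take $z_k=\frac12(1+2^{-k})e_1$. Then $\rho_{jk}=\|z_k\|/\|z_j\|$, and Theorem 3.1(2) applies.

In the remaining cases there is $a\in(0,1]$ with $a^{2-2\kappa}<c$, so $\lambda:=\rho(ae_1,ae_1)\in(0,1)$. Let $X=\{0,ae_1\}$, $g(x)=x$, $f(0)=0$, $f(ae_1)=-1$ and $\omega_0=0$. By (3.1) and induction, $h_k=(1-\lambda)^k$ and $z_k=ae_1$ for all k. □

PROPOSITION 4.1. *If $\kappa=1$ and $c<1$, then $N_1^+(\eta)=\lceil T/\ln\gamma\rceil$.*

*Proof.* Here $\gamma>1$ and all $v_k=1$, so (3.4) says that $t_{k+1}-t_k>\ln\gamma$. The interval $[0,T]$ contains n such numbers if and only if $(n-1)\ln\gamma<T$. □

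REMARK 4.1. In Proposition 4.1 only the sum $y+r$ matters. The algorithm is then a penalty method of the kind studied in [4], namely Newton's method for $q=M$ with relaxation factor γ. The condition $c<1$ means over-relaxation, which plays a similar role in Goffin's finite termination results for linear inequalities [10].

## 5. Links Between Residuals and Spherical Codes

For $s<1$, let $A(m,s)$ be the largest size of a set of unit vectors in $\mathbb R^m$ whose pairwise inner products are at most s. Such sets are called spherical codes [7]. The following lemma uses a standard slicing argument.

LEMMA 5.1. *Let $0<c<1$ and $\tau_m=\dfrac{1-c}{2(1+c)m}$. Then $A(m,c+\tau_m)\le C\,A(m,c)$ for all m, where C depends only on c.*

*Proof.* For $m=1$ both numbers equal 2. Let $m\ge2$, $b_1=(2m)^{-1/2}$ and $b_2=((1+c)m)^{-1/2}$. For a fixed unit vector u and a uniformly random unit vector e, let $\pi_m$ be the probability that $b_1\le[u,e]\le b_2$. Each $\pi_m$ is positive. Since $\sqrt m\,[u,e]$ converges in law to a standard normal variable, $\pi_m$ has a positive limit. Hence $\inf_m\pi_m>0$.

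Take a code of size $A(m,c+\tau_m)$. For some e, at least the fraction $\pi_m$ of its vectors satisfy $b_1\le[u,e]\le b_2$. Their projections onto $e^\perp$ have squared norms at least $1-b_2^2$, and pairwise inner products at most
$$c+\tau_m-b_1^2=c(1-b_2^2).$$
After normalization they form a code with inner products at most c. □

THEOREM 5.1. (1) *If $c<0$ and $0<\kappa\le1$, then for every m*
$$\Bigl\lceil\frac{\kappa T}{\ln\gamma}\Bigr\rceil\le N_1^+(\eta)\le N_m(\eta)\le\Bigl(1+\frac2{|c|}\Bigr)\Bigl(1+\frac{\kappa T}{\ln(1+\delta|c|/2)}\Bigr).$$

(2) *If $0<c<1$ and $\kappa=1$, then*
$$A(m,c)\le\frac{N_m(\eta)}{N_1^+(\eta)}\le C\,m\,A(m,c),\qquad \frac{N_m^+(\eta)}{N_1^+(\eta)}\ge\exp\Bigl(\frac{c^2}2\Bigl\lfloor\frac m{d}\Bigr\rfloor\Bigr),$$
*where $d=\lceil2/c\rceil$ and C depends only on δ and α.*

*Proof.* We begin with the upper bounds. For $\tau>0$, cover $[0,T]$ by at most $1+\kappa T/\ln(1+\delta\tau)$ intervals of length $\kappa^{-1}\ln(1+\delta\tau)$. If $j\ne k$ and $t_j,t_k$ lie in the same interval, then (3.4) gives $[v_j,v_k]<c+\tau$.

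In case (1) take $\tau=|c|/2$. If an interval contains n of the numbers $t_k$, the corresponding vectors satisfy
$$0\le\Bigl\|\sum v_k\Bigr\|^2\le n-n(n-1)|c|/2.$$
So $n\le1+2/|c|$.

In case (2) take $\tau=\tau_m$. Now $v_k=u_k$, so by Lemma 5.1 each interval contains $O(A(m,c))$ of the numbers $t_k$. There are $O(1+mT)$ intervals, and $N_1^+(\eta)\ge\max(1,T/\ln\gamma)$. This proves the upper bounds.

For the lower bounds, note that the left side of (3.4) never exceeds γ. In case (1), take $m=1$, $u_k=1$ and $\kappa(t_{k+1}-t_k)$ slightly larger than $\ln\gamma$.

In case (2), let $n=N_1^+(\eta)$, so that $(n-1)\ln\gamma<T$. Take any code with inner products at most c, and let $u_0,u_1,\dots$ run through it n times. If the index k belongs to pass $i\in\{0,\dots,n-1\}$, put $t_k=i\ln\gamma+k\epsilon$. Choose $\epsilon>0$ so small that all $t_k\le T$.

For $j<k$ in the same pass, the left side of (3.4) is at most 1 and the right side exceeds 1. For different passes, the right side exceeds γ. By Corollary 3.1 the whole sequence is a sequence of residuals. Hence $N_m(\eta)\ge nA(m,c)$.

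It remains to find a large nonnegative code, for which we use Gilbert's greedy argument. Let $\nu=\lfloor m/d\rfloor$; we may assume $\nu\ge1$. Represent a word in $\{1,\dots,d\}^\nu$ by the vector with one entry $\nu^{-1/2}$ in each of ν blocks of d coordinates. The inner product of two such vectors is the fraction of places in which the words agree. Since $1/d\le c/2$, Hoeffding's inequality shows that at most the fraction $e^{-c^2\nu/2}$ of all words have inner product greater than c with a given word. A maximal code therefore has at least $e^{c^2\nu/2}$ elements. □

Comparison of volumes gives $A(m,c)\le\bigl(1+\sqrt{2/(1-c)}\bigr)^m$. So both ratios in part (2) are $e^{\Theta(m)}$ as $m\to\infty$.

EXAMPLE 5.1. Take the sharp Lagrangian, the classical Polyak step and $\varepsilon_k=s_k/2$. Then $c=1/2$, $\gamma=5/4$, and $A(m,c)$ is the kissing number of $\mathbb R^m$, which equals 196560 for $m=24$ (see [7]). There is thus a problem with 24 variables and 24 equalities whose first 786240 iterates all have violation at least 1/2. After reformulation of the same problem, at most four residuals are that large.

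REMARK 5.1. In the problems of Theorem 3.1(2) the gaps satisfy $h_k\le3^{-k}$, so long runs involve data of high precision. Our lower bounds concern the iterates $x_k$ in exact arithmetic. They do not apply to the dual values or to the auxiliary points of Remark 2.1.

## 6. The Critical Step-Size

For $c=0$, repeating one code does not give the right order. The relevant extremal problem is the following.

A *chain of width D* is a finite sequence of unit vectors $u_k\in\mathbb R^m$ with labels $\theta_k\in[0,D]$ such that
$$[u_j,u_k]\le|\theta_j-\theta_k|\qquad(j\ne k). \tag{6.1}$$
Let $L_m(D)$ be the greatest length of such a chain, and $L_m^+(D)$ the greatest length when all $u_k\ge0$. Repeating one vector with labels $0,1,2,\dots$ shows that $L_m(D)\ge L_m^+(D)\ge D$. It is therefore enough to prove the lower bounds below for large m.

We use a theorem of Balla [1, Theorem 1]: for positive integers m and n, among any $2m+n$ unit vectors in $\mathbb R^m$ there are two with inner product at least
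$$\frac{(8n/27+1)^{1/3}-1}{2m+n}.$$
Taking $n=27m$ gives
$$A(m,m^{-2/3}/29)<29m. \tag{6.2}$$
As noted in [1], codes of Sidel'nikov [12] show that the exponent 2/3 cannot be improved. A long chain, however, must be a good code on every scale at once. We obtain one from nested subcodes of a Reed–Muller code, using the standard simplex embedding of the alphabet.

PROPOSITION 6.1. *There is an absolute constant $b>0$ such that, for all m and $D>0$,*
$$b\,m^{5/3}D\le L_m(D)\le29m(1+29m^{2/3}D).$$

*Proof.* For the upper bound, cover $[0,D]$ by intervals of length $m^{-2/3}/29$ and apply (6.2) to each.

For the lower bound let $m\ge27$. By Bertrand's postulate there is an odd prime p with $m^{1/3}/2<p\le m^{1/3}$. Let β be a non-square in $\mathbb F_p$. For $k\ge0$, let $a_i$ be the coefficient of $p^i$ in the base p expansion of k, and put
$$Q_k(\xi_1,\xi_2)=a_0+a_1\xi_1+a_2\xi_2+a_3(\xi_1^2-\beta\xi_2^2)+a_4\xi_1\xi_2.$$
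Define $u_k\in\mathbb R^{p^3}\subset\mathbb R^m$, with coordinates indexed by $\mathbb F_p^3$, by
$$u_k(\xi_1,\xi_2,\xi_3)=\frac{\mathbf 1\{Q_k(\xi_1,\xi_2)=\xi_3\}-1/p}{\sqrt{p^2-p}}.$$
If Z is the number of zeros of $Q_k-Q_j$ in $\mathbb F_p^2$, then
$$[u_j,u_k]=\frac{Z-p}{p^2-p}.$$
In particular $\|u_k\|=1$. Put
$$\theta_k=\frac{\lfloor k/p^3\rfloor+p\lfloor k/p^4\rfloor+p^2\lfloor k/p^5\rfloor}{p^2-p}.$$
For $j<k$ let $\Delta=(p^2-p)(\theta_k-\theta_j)\ge0$. Condition (6.1) says that $Z-p\le\Delta$. We check it in four cases.

(1) If $\lfloor j/p^5\rfloor\ne\lfloor k/p^5\rfloor$, then $\Delta\ge p^2\ge Z$.

(2) Otherwise, if the digits $a_4$ differ, then $\Delta\ge p$. The polynomial $Q_k-Q_j$ is nonzero and has degree two, so $Z\le2p$.

(3) Otherwise, if the digits $a_3$ differ, then $\Delta\ge1$. Completing squares turns $Q_k-Q_j=0$ into an equation $\xi_1^2-\beta\xi_2^2=\text{const}$. The left side is the norm of $\mathbb F_{p^2}$ over $\mathbb F_p$, so Z equals 1 or $p+1$.

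(4) Otherwise $Q_k-Q_j$ is a nonzero affine function, so $Z\le p$.

Since $\theta_k\le3k/(p^5-p^4)$, at least $(p^5-p^4)D/3$ labels lie in $[0,D]$. □

PROPOSITION 6.2. *There is an absolute constant $b>0$ such that, for all m and $D>0$,*
$$b\,m\ln(2m)\,D\le L_m^+(D)\le2m(1+D\ln(2m)).$$

*Proof.* Consider a nonnegative chain of length n. Fix a coordinate i and $s>0$. If $u_{j,i}^2\ge s$ and $u_{k,i}^2\ge s$ with $j\ne k$, then $|\theta_j-\theta_k|\ge s$. Hence at most $\min(n,1+D/s)$ indices have this property. Splitting the integral at $s=1/(2m)$, we get
$$n=\sum_{i=1}^m\int_0^1\#\{k:u_{k,i}^2\ge s\}\,ds\le\frac n2+m(1+D\ln(2m)).$$
This is the upper bound.

Now let m be large. Put $K=\lfloor\frac18\log_2m\rfloor$, $R=4^K\le m^{1/4}$ and $n=mK$. We construct $w_0,\dots,w_{n-1}\in\mathbb R^m_+$. For each *level* $\ell=0,\dots,K-1$, each vector will have $4^\ell$ entries equal to $2^{-\ell}$, and its other entries will be zero. So each vector has squared norm K and uses fewer than R coordinates. We require that

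(a) each coordinate is used by at most $4KR$ vectors;

(b) two vectors share at most one coordinate;

(c) if $w_j$ and $w_k$, $j\neq k$, share a coordinate at levels $\ell'$ and $\ell$, then $|j-k|\ge2^{-\ell-\ell'}m/16$.

Insert the entries one at a time: first all entries of level 0 in all vectors, then all of level 1, and so on. When an entry of level $\ell$ is to be added to $w_k$, exclude the following coordinates.

- Those already used by $w_k$. There are at most R.
- Those already used by $4KR$ vectors. There are at most $nR/(4KR)=m/4$.
- Those used by another vector that already shares a coordinate with $w_k$. There are at most $4KR^3$.
- Those at which (c) would fail. Only levels $\ell'\le\ell$ are present so far. For each of them, at most $2^{-\ell-\ell'}m/8$ indices $j\ne k$ are too close to k, and each such $w_j$ has at most $4^{\ell'}$ entries of that level. The total is at most $\sum_{\ell'\le\ell}2^{\ell'-\ell}m/8\le m/4$.

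For large m fewer than m coordinates are excluded, and any remaining coordinate preserves (a)–(c). So the construction can be completed.

By (b) and (c), the unit vectors $u_k=w_k/\sqrt K$ satisfy $[u_j,u_k]\le16|j-k|/n$ for $j\ne k$. Extend them with period n and put $\theta_k=16k/n+\lfloor k/n\rfloor$. Then (6.1) holds, since labels from different periods differ by at least 1. As $\theta_k\le17k/n$, we obtain $L_m^+(D)\ge mKD/17$. □

THEOREM 6.1. *Let $c=0$, $0<\kappa\le1$ and $0<\eta\le1/2$. Put $\Phi(\eta)=\ln(1/\eta)$ if $\kappa=1$, and $\Phi(\eta)=\eta^{2\kappa-2}$ if $\kappa<1$. Then for all m*
$$N_m(\eta)\asymp m^{5/3}\,\Phi(\eta),\qquad N_m^+(\eta)\asymp m\ln(2m)\,\Phi(\eta),$$
*where $\asymp$ means equality up to positive factors bounded above and below in terms of δ and κ only.*

*Proof.* Here $\delta=1/(1+\alpha)<1$. With the nonincreasing function $\psi(t)=\delta e^{-2(1-\kappa)t}$, condition (3.4) becomes
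$$1+\sqrt{\psi(t_j)\psi(t_k)}\,[u_j,u_k]<e^{\kappa(t_k-t_j)},\qquad j<k. \tag{6.3}$$

Fix an integer $i\ge0$ and consider the residuals with $t_k\in[i,i+1]$. Since $e^s-1\le2|s|$ for $|s|\le1$, (6.3) gives
$$[u_j,u_k]\le\frac{2|t_j-t_k|}{\psi(i+1)}.$$
With the labels $2(t_k-i)/\psi(i+1)$, their directions form a chain of width $D_i=2/\psi(i+1)>1$. Moreover $\sum_{0\le i\le T}D_i=O(\Phi(\eta))$. The upper bounds now follow from Propositions 6.1 and 6.2.

For the lower bounds, let $T_0=0$ if $\kappa=1$, and $T_0=T-\ln2$ if $\kappa<1$. In both cases
$$D:=\frac{\kappa(T-T_0)}{2\psi(T_0)}\asymp\Phi(\eta).$$
Take a longest chain of width D, nonnegative in the case of inequalities, and order it by its labels. Put
$$t_k=T_0+\psi(T_0)\theta_k/\kappa+k\epsilon,$$
with $\epsilon>0$ so small that all $t_k\le T$. For $j<k$,
$$\kappa(t_k-t_j)>\psi(T_0)\max(0,[u_j,u_k])\ge\sqrt{\psi(t_j)\psi(t_k)}\,[u_j,u_k].$$
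Since $e^s\ge1+s$, (6.3) holds. By Corollary 3.1, $N_m(\eta)\ge L_m(D)$ and $N_m^+(\eta)\ge L_m^+(D)$. Propositions 6.1 and 6.2 complete the proof. □

## 7. Convex Problems

For the sharp Lagrangian and affine equality constraints, the growth with m requires nonconvexity.

PROPOSITION 7.1. *Let $\kappa=1$. Let X be a convex subset of a normed space, f a convex function and g an affine map. Then any two consecutive residuals satisfy*
$$\|z_{k+1}\|<\frac{1+\alpha}{1+\alpha\gamma}\,\|z_k\|.$$
*The factor does not depend on m and is less than 1 when $c<1$.*

*Proof.* The norm is differentiable at $z_k\ne0$, so the optimality of $x_k$ gives
$$f(x)-f(x_k)+[y_k+r_ku_k,\,g(x)-z_k]\ge0,\qquad x\in X.$$
Take $x=x_{k+1}$ and add the inequality with k and $k+1$ interchanged. With $a=1+\alpha$, the update (2.2) yields
$$\bigl[\,r_k(u_{k+1}-u_k)+s_k\|z_k\|(u_k+au_{k+1}),\ z_{k+1}-z_k\,\bigr]\le0.$$
Since $r_k\ge0$ and $[u_{k+1}-u_k,z_{k+1}-z_k]\ge0$, it follows that $[u_k+au_{k+1},z_{k+1}-z_k]\le0$.

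Put $\xi=[u_k,u_{k+1}]$ and $\lambda=\|z_{k+1}\|/\|z_k\|$. The last inequality reads $(\xi+a)\lambda\le1+a\xi$, while Theorem 3.1(1) gives $\delta(\xi+a)\lambda<1$. Therefore
$$\lambda\le a-\frac{a^2-1}{\xi+a}<a-\delta(a^2-1)\lambda=1+\alpha-\alpha\gamma\lambda,$$
which is the stated bound. Finally, $c<1$ is equivalent to $\gamma>1$. □
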